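\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\def \dx { \,\mathrm{d}x}
\def \ds { \,\mathrm{d}s}
\def \dm { \,\mathrm{d}m}
\def \dmu { \,\mathrm{d}\mu}
\def \calE {\mathcal{E}}
\def \calN {\mathcal{N}}
\def \calZ {\mathcal{Z}}
\def \eps {\varepsilon}
\def \g {{\,|\,}}
\def \p {\partial}
\def \E {\mathbb{E}}
\def \Rone {\mathbb{R}}
\def \rmP {\mathrm{P}}
\def \dist {\operatorname{dist}}
\def \re {\operatorname{Re}}
\def \im {\operatorname{Im}}
\newcommand{\TV}[2]{\mathrm{TV}[#1 \,\|\, #2]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{The Best Quadrature Compound: Two-sided spectral bounds for log-concave exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
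A quadrature compound replaces the integral in a compound distribution by a mixture of $N$ components. We determine, up to a polynomial factor in $N$, how accurate the best such mixture is for each individual mixing distribution. Suppose the conditional is a one-parameter natural exponential family with a log-concave density on the line, and that points and weights may be chosen freely. Then the least total variation error lies between $\tau_N/(4N)$ and $CN^{10}\tau_N$. Here $\tau_N$ is the sum of all but the $N$ largest eigenvalues of the Bhattacharyya kernel under the mixing distribution, and $C$ is an absolute constant. Nothing is assumed about the mixing distribution. The same bounds hold for the Poisson, and for the negative binomial of shape at least one, when the kernel is formed from the even counts. As examples we find the exact exponents for the Poisson-LogNormal and for the diffeomixture of two Normals with a common covariance.
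\end{abstract}

\section{Introduction}
\label{section:introduction}

A conditional $p(x\g z)$ and a mixing distribution $\mu$ determine a compound distribution $p$. Replacing the integral by a quadrature rule gives what Dillon and Langmore~\cite{dillon-langmore} call a \emph{quadrature compound} (QC):
\begin{align}
  \label{align:qc}
  p(x) := \int p(x\g z)\dmu(z), \qquad q_N(x) := \sum_{n=1}^N w_n\, p(x\g z_n),
\end{align}
where $w_n\geq0$ and $\sum_n w_n=1$. A QC can be sampled and evaluated exactly, and each evaluation costs $N$ calls to the conditional. For example, a Poisson with LogNormal rate has no closed form, while its QC is a finite Poisson mixture.

Several schemes for choosing $(z_n,w_n)$ are compared in~\cite{dillon-langmore}. Quantile midpoints are shown to have error $O(N^{-2})$ under regularity assumptions, and Gauss-Hermite points perform unexpectedly badly in experiments. The comparison leaves a basic question open. For a given $\mu$, how small can the error of an $N$-point scheme be?

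The answers we know of concern particular conditionals. For Normal location mixtures, upper bounds come from moment matching~\cite{ghosal-vdv,wu-verdu}; see also~\cite{karvonen} on quadrature for the Gaussian kernel. The closest work is that of Ma, Wu and Yang~\cite{ma-wu-yang}. They find, within constant factors, the number of Normal components needed in the worst case over mixing distributions with bounded support or prescribed tails. Since the errors decay rapidly, a constant factor in $N$ leaves the exponent of the error undetermined. For mixtures of exponential distributions more is classical. There $p(x+x')$ is the kernel of a Hankel operator, whose singular values govern approximation by the theorem of Adamyan, Arov and Krein~\cite{aak}; see~\cite{glover} for $L^1$ bounds. That theory rests on factorization in the Hardy space, and does not apply to other conditionals.

We show that a single eigenvalue problem answers the question for every natural exponential family with a log-concave density on $\Rone$, and for every $\mu$. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues on $L^2(\mu)$ of the Bhattacharyya kernel $\int\sqrt{p(x\g z)p(x\g z')}\dx$. Then
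\begin{align*}
  \frac{1}{4N}\sum_{j>N}\lambda_j \;\leq\; \inf_{q_N}\TV{p}{q_N} \;\leq\; CN^{10}\sum_{j>N}\lambda_j .
\end{align*}
The same $N$ appears on both sides, and $C$ depends on neither the family nor $\mu$. So whenever the error decays faster than every power of $N$, the spectrum gives its exponent exactly. A modified kernel handles the Poisson, and the negative binomial of shape at least one.

The upper bound is the main work. A low rank approximation of a kernel has no reason to come from a mixture, so it must be converted into $N$ positive point masses without adding points. Generalized Gaussian quadrature reduces this to bounding a nonnegative analytic function by a square with the same prescribed zeros. We build the square root by dividing the complex zeros into two balanced sets.

The result has limits. The variable $z$ is one dimensional, and error is measured in total variation. The weights depend on $\mu$, so the scheme is not in general reparameterizable in the sense of~\cite{dillon-langmore}. We have not optimized the power $N^{10}$, and the theorem does not identify rates that are only polynomial.

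Section~\ref{section:spectrum} states the theorem and proves the lower bound. Sections~\ref{section:discrete} and~\ref{section:continuous} apply it to discrete and continuous examples, and measure the inefficiency of Gauss-Hermite points in a Normal model. Section~\ref{section:construction} proves the upper bound and does not depend on the examples.

\section{The Spectrum of a Compound Distribution}
\label{section:spectrum}

We write $\TV{p}{q}=\frac12\|p-q\|_1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Admissible conditional]
  \label{definition:admissible}
  A \emph{continuous} admissible conditional has the form
  \begin{align*}
    p(x\g z)=e^{zx-\kappa(z)}m(x),\qquad \kappa(z):=\log\int e^{zx}m(x)\dx,
  \end{align*}
  where $m$ is a log-concave probability density on $\Rone$, and $z$ ranges over the open interval $\calZ:=\{\kappa<\infty\}$.
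  A \emph{discrete} admissible conditional has $p(x\g z)\propto m(x)z^x$ for $x=0,1,2,\ldots$, and is one of the following: the Poisson, with $m(x)=1/x!$ and $\calZ=(0,\infty)$; or the negative binomial of fixed shape $\beta\geq1$, with $m(x)=\binom{x+\beta-1}{x}$ and $\calZ=(0,1)$.
\end{definition}

The continuous class contains the Normal location family, the gamma scale families of shape at least one, and their truncations to any interval. Through the sufficient statistic $|X|^2$ it also covers Normal scale mixtures in dimension two or more, such as the multivariate Student's T.

\begin{definition}[Optimal error]
  For a probability measure $\mu$ on $\calZ$, let $\calE_N$ be the infimum of $\TV{p}{q_N}$ over all QCs \eqref{align:qc} with $z_n\in\calZ$.
\end{definition}

\begin{definition}[Spectral tail]
  In the continuous case put $\psi_z:=\sqrt{p(\cdot\g z)}\in L^2(\Rone)$. In the discrete case put $\psi_z:=(\sqrt{p(2i\g z)})_{i\geq0}\in\ell^2$. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of the kernel $k(z,z'):=\langle\psi_z,\psi_{z'}\rangle$ on $L^2(\mu)$, padded with zeros if necessary. The \emph{spectral tail} is $\tau_N:=\sum_{j>N}\lambda_j$.
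\end{definition}

In the continuous case the kernel is explicit:
\begin{align*}
  k(z,z')=\exp\left\{\kappa\left(\frac{z+z'}{2}\right)-\frac{\kappa(z)+\kappa(z')}{2}\right\}.
\end{align*}

\begin{theorem}[Error of the best quadrature compound]
  \label{theorem:main}
  There is an absolute constant $C$ such that, for every admissible conditional, every probability measure $\mu$ on $\calZ$ and every $N\geq1$,
  \begin{align*}
    \frac{\tau_N}{4N}\leq\calE_N\leq CN^{10}\,\tau_N .
  \end{align*}
  The upper bound remains true if the points are confined to an open interval that carries $\mu$.
\end{theorem}

Log-concavity cannot simply be dropped. Let $m$ be uniform on $[0,\eps]\cup[1,1+\eps]$, and fix $\mu$ with two atoms. As $\eps\to0$ the family becomes Bernoulli. A mixture of Bernoullis is Bernoulli, so $\calE_1\to0$, whereas $\tau_1$ has a positive limit.

The kernel $k$ has the same nonzero eigenvalues as the operator $\varrho:=\int\psi_z\otimes\psi_z\dmu(z)$. The variational principle for eigenvalues therefore gives
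\begin{align}
  \label{align:variational}
  \tau_N=\min_{\dim W\leq N}\int\dist(\psi_z,W)^2\dmu(z).
\end{align}
For a finite set $A\subset\calZ$ we write
\begin{align*}
  V_A(z):=\dist\big(\psi_z,\ \operatorname{span}\{\psi_a: a\in A\}\big)^2 .
\end{align*}

The lower bound uses the fact that a finite mixture has a moment matrix of low rank. This idea is familiar from~\cite{lindsay}, and is the basis of the lower bounds in~\cite{ma-wu-yang}.

\begin{proposition}
  \label{proposition:lower}
  For an admissible conditional, every $N$-point QC satisfies $\TV{p}{q_N}\geq\tau_N/(4N)$.
\end{proposition}
\begin{proof}
  Consider the continuous case, and let $f\in L^2(\Rone)$ be a real unit vector. Writing the square as a double integral and changing variables,
  \begin{align}
    \label{align:square-as-test}
    \begin{split}
    \langle f,\psi_z\rangle^2&=\int t_f(x)\,p(x\g z)\dx,\\
    t_f(x):&=2\int f(x+h)f(x-h)\frac{\sqrt{m(x+h)m(x-h)}}{m(x)}\,\mathrm{d}h ,
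    \end{split}
  \end{align}
  with $0/0:=0$. Log-concavity bounds the fraction by one, so $|t_f|\leq2$ by Cauchy-Schwarz.

  Let $A$ be the set of points of $q_N$, and let $t$ be the sum of $t_f$ over an orthonormal basis of $\operatorname{span}\{\psi_a:a\in A\}$. Then $|t|\leq2N$ and $V_A(z)=1-\int t(x)p(x\g z)\dx$. Since $V_A$ vanishes on $A$, \eqref{align:variational} gives
  \begin{align*}
    \tau_N\leq\int V_A\dmu=\int t\,(q_N-p)\dx\leq4N\,\TV{p}{q_N}.
  \end{align*}

  In the discrete case $m$ is a log-concave sequence. The first line of \eqref{align:square-as-test} holds, as a sum, with $t_f(x):=\sum_{i+j=x}f_if_j\sqrt{m(2i)m(2j)}/m(x)$, and $|t_f|\leq1$. Now $\|\psi_z\|^2$ is the probability of an even count, so we add to $t$ the indicator of the odd integers. Then $|t|\leq N+1\leq 2N$, and the rest is unchanged.
\end{proof}

Little is lost in \eqref{align:variational} if $W$ must be spanned by vectors $\psi_a$. This is the volume sampling bound of~\cite{deshpande}; see~\cite{belhadji} for general measures. We repeat the short argument.

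\begin{proposition}
  \label{proposition:volume}
  If the support of $\mu$ has more than $N$ points, it has an $N$-point subset $A$ with $\int V_A\dmu\leq(N+1)\tau_N$.
\end{proposition}
\begin{proof}
  Let $\Delta(z_1,\ldots,z_n):=\det[k(z_i,z_j)]$, which is positive at distinct points. Fredholm's formula says $\int\Delta\dmu^{n}=n!\,e_n$, where $e_n$ is the $n$th elementary symmetric function of the $\lambda_j$. Draw $A$ with density $\Delta/(N!\,e_N)$ relative to $\mu^N$. As $V_A(z)=\Delta(A,z)/\Delta(A)$, the mean of $\int V_A\dmu$ is $(N+1)e_{N+1}/e_N$. In each term of $e_{N+1}$ the largest index exceeds $N$, so $e_{N+1}\leq e_N\tau_N$.
\end{proof}

\section{A Discrete Example: The Poisson-LogNormal}
\label{section:discrete}

For $y\in\Rone$ define $\Psi_y\in\ell^2$ by
\begin{align}
  \label{align:coherent}
  \Psi_y(j):=e^{-y^2/8}\frac{(y/2)^j}{\sqrt{j!}},\qquad\mbox{so that}\qquad\langle\Psi_y,\Psi_{y'}\rangle=e^{-(y-y')^2/8}.
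\end{align}
For a Poisson of rate $z=y^2/4$, the vector $\psi_z$ consists of the even coordinates of $\Psi_y$. In the variable $y\geq0$ the kernel is thus $\frac12(e^{-(y-y')^2/8}+e^{-(y+y')^2/8})$.

\begin{proposition}
  For the Poisson conditional with a fixed LogNormal mixing distribution of scale $\sigma>0$,
  \begin{align*}
    \calE_N=\exp\left\{-(2+o(1))\frac{(\log N)^2}{\sigma^2}\right\}.
  \end{align*}
\end{proposition}
\begin{proof}
  By theorem~\ref{theorem:main} it suffices to prove this for $\tau_N$. Put $Y:=2\sqrt Z$ with $Z\sim\mu$, so that $\log Y$ is Normal with variance $\sigma^2/4$.

  For $j=1,\ldots,N+1$, let $\pi_j:=\rmP[10j\leq Y\leq10j+1]$, and let $\bar\psi_j$ be the mean of $\psi_Z$ given this event. Then $\varrho\succeq\sum_j\pi_j\,\bar\psi_j\otimes\bar\psi_j$. The Gram matrix of the $\bar\psi_j$ has diagonal entries at least $e^{-1/8}/2$, and off-diagonal row sums below $1/100$. Hence $\lambda_{N+1}\geq\frac13\min_j\pi_j$, which has the stated size.

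  Conversely, let $n:=\lceil(\log N)^2\rceil$ and $J:=\lfloor N/n\rfloor$. On each of the $J$ unit intervals in $[0,J]$, replace $\Psi_y$ by a Taylor polynomial in $y$ of degree $n-1$. The coefficients span at most $N$ dimensions in total. By \eqref{align:coherent}, $\|\p_y^n\Psi_y\|^2=4^{-n}(2n-1)!!\leq n!$, so the squared remainder is at most $1/n!$. Taking even coordinates, \eqref{align:variational} gives $\tau_N\leq1/n!+\rmP[Y>J]$, which also has the stated size.
\end{proof}

\section{Continuous Examples and the Diffeomixture}
\label{section:continuous}

In this section the conditional is $\calN(z,1)$, for which $k(z,z')=e^{-(z-z')^2/8}$.

\subsection{The two-component diffeomixture}

Consider the vector diffeomixture of~\cite{dillon-langmore} with two Normal components of common covariance and a SigmoidNormal mixture weight. After whitening, only the coordinate along the line through the two means depends on the weight. The problem thus reduces to the conditional $\calN(z,1)$, with $\mu$ having a positive density on an open interval. The length $d$ of this interval is the Mahalanobis distance between the means.

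\begin{proposition}
  If $\mu$ is carried by an interval of length $d$ and has a density that is positive almost everywhere on it, then
  \begin{align*}
    \lim_{N\to\infty}N\,\calE_N^{1/N}=\frac{e\,d^2}{64}.
  \end{align*}
\end{proposition}
\begin{proof}
  Center the interval at zero. Let $A$ be an $N$-point subset of its closure, and put $P(z):=\prod_{a\in A}(z-a)$. The vectors $\psi_z$ and $\Psi_z$ have the same inner products. So $e^{z^2/4}V_A(z)$ is the supremum of $G(z)^2$ over the functions $G(\zeta)=\sum_j\alpha_j(\zeta/2)^j/\sqrt{j!}$ that vanish on $A$ and have real coefficients with $\sum_j\alpha_j^2\leq1$.

  Such a $G$ obeys $|G(\zeta)|\leq e^{|\zeta|^2/8}$. For large $N$, the maximum principle on $|\zeta|\leq2\sqrt N$ gives $|G/P|\leq e^{N/2}(2\sqrt N-d/2)^{-N}$ on the interval. In the other direction, let $W$ be a standard complex Normal. The coefficients of $P$ itself satisfy
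  \begin{align*}
    \sum_j\alpha_j^2=\E|P(2W)|^2\leq\big(2(N!)^{1/(2N)}+d/2\big)^{2N}
  \end{align*}
  by Minkowski's inequality. Together these show, uniformly in $A$ and in $z$ on the interval,
  \begin{align*}
    V_A(z)=P(z)^2\left(\frac{e}{4N}\right)^Ne^{O(\sqrt N)}.
  \end{align*}
  The least value of $\int P^2\dmu$ is attained by the monic orthogonal polynomial, whose zeros are simple and lie in the interval. Its $N$th root tends to $(d/4)^2$ by the Erd\H{o}s-Tur\'an theorem~\cite[chapter 4]{stahl-totik}. Now apply \eqref{align:variational}, proposition~\ref{proposition:volume} and theorem~\ref{theorem:main}.
\end{proof}

In particular, the limit does not depend on the location or scale of the SigmoidNormal.

\subsection{Normal mixing and Gauss-Hermite points}

When $\mu$ is Normal the spectrum is known exactly, so we can compare the usual scheme with the best one.

\begin{proposition}
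  Let $\mu=\calN(0,\sigma^2)$. Then $\tau_N=\theta^N$ and $\calE_N^{1/N}\to\theta$, where
  \begin{align*}
    \theta:=\frac{\sqrt{1+\sigma^2}-1}{\sqrt{1+\sigma^2}+1}.
  \end{align*}
  If $\sigma>1$ and $q_N$ uses the $N$ Gauss-Hermite points for $\mu$, with any weights, then
  \begin{align*}
    \liminf_{N\to\infty}\TV{p}{q_N}^{1/N}\geq\frac{\sigma^2-1}{\sigma^2+1}.
  \end{align*}
\end{proposition}
\begin{proof}
  For the orthonormal Hermite functions $h_j$ and $0<r<1$, Mehler's formula reads
  \begin{align*}
    \sum_{j\geq0}r^jh_j(x)h_j(x')=\frac{\exp\left\{-\frac{1-r}{1+r}\frac{(x+x')^2}{4}-\frac{1+r}{1-r}\frac{(x-x')^2}{4}\right\}}{\sqrt{\pi(1-r^2)}}.
  \end{align*}
  The kernel of $\varrho$ is $p(\frac{x+x'}{2})e^{-(x-x')^2/8}$, with $p$ the $\calN(0,1+\sigma^2)$ density. After rescaling $x$, this is a multiple of Mehler's kernel with $r=\theta$. Its trace is one, so $\lambda_j=(1-\theta)\theta^{j-1}$. Theorem~\ref{theorem:main} gives the first claim.

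  The function $z\mapsto h_N(z/(\sqrt2\sigma))$ vanishes at the Gauss-Hermite points. Taking Fourier transforms, it equals $\langle f,\psi_z\rangle$ for an $f$ with
  \begin{align*}
    \|f\|^2=C_\sigma\int h_N(x)^2e^{x^2/\sigma^2}\dx .
  \end{align*}
  Mehler's formula at $x=x'$ shows this is $O(r^{-N})$ for each $r<(\sigma^2-1)/(\sigma^2+1)$. Integrating the same formula against $e^{-x^2}$ gives $\int\langle f,\psi_z\rangle^2\dmu=(2\pi)^{-1/2}4^{-N}\binom{2N}{N}$. By \eqref{align:square-as-test}, this integral is at most $4\|f\|^2\,\TV{p}{q_N}$.
\end{proof}

For large $\sigma$, the best exponent per point is about $2/\sigma$, while that of Gauss-Hermite points is at most about $2/\sigma^2$. This agrees in spirit with the experiments of~\cite{dillon-langmore}.

In this example the best scheme can also be made reparameterizable. Suppose $(z_n,w_n)$ has error $\eps$ for $\calN(0,\sigma_0^2)$. Then $(\alpha+z_n\sigma/\sigma_0,\,w_n)$ has error at most $\eps$ for $\calN(\alpha,\sigma^2)$ whenever $\sigma\leq\sigma_0$. Indeed, both distributions are transformed by the same affine map followed by the same independent Normal noise.

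\section{Construction of a Near-Optimal Scheme}
\label{section:construction}

The scheme is built in three steps.
\begin{enumerate}
  \item Choose a pilot set $A$ by proposition~\ref{proposition:volume}.
  \item Find the best $L^1$ approximation to $p$ by the functions $p(\cdot\g a)$ and $\p_zp(\cdot\g a)$, $a\in A$. It meets $p$ at $2N$ values of $x$.
  \item Take the $N$-point positive rule that reproduces $p$ at those values, and normalize its weights.
\end{enumerate}

It is enough to treat finitely supported $\mu$. To see this, let $Z\sim\mu$ be the almost sure limit of variables taking finitely many values, all in a given open interval that carries $\mu$. The corresponding compounds converge in $L^1$, and the operators $\varrho$ converge in trace norm. Hence the optimal errors and spectral tails converge. If $\mu$ has at most $N$ atoms there is nothing to prove. From now on $\mu$ has finitely many atoms, and more than $N$ of them.

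\subsection{Generalized Gaussian quadrature}

We use three classical facts~\cite{karlin,karlin-studden}.
\begin{enumerate}
  \item[(T1)] A nonzero function $\sum_jP_j(x)e^{z_jx}$, with real polynomials $P_j$ and real $z_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros, counted with multiplicity.
  \item[(T2)] $\det[e^{x_iz_j}]>0$ for increasing $x_i$ and $z_j$. This remains true when points are repeated, if repeated rows and columns are replaced by successive derivatives.
  \item[(T3)] Suppose $2N$ continuous functions on a compact interval form a Chebyshev system, meaning that every nontrivial combination has fewer than $2N$ zeros. If a finite positive measure has more than $N$ interior atoms, then some positive measure with exactly $N$ interior atoms gives these functions the same integrals~\cite[chapter II]{karlin-studden}.
\end{enumerate}
The next proposition applies them in a way that is standard in the theory of exponential sums~\cite{braess}.

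\begin{proposition}
  \label{proposition:gauss}
  For every $N$-point set $A\subset\calZ$ there is a real function $t$ with $|t|\leq1$ such that $\bar t(z):=\E\{t(X)\g Z=z\}$ is nonnegative on $\calZ$, vanishes on $A$, and satisfies
  \begin{align*}
    \calE_N\leq\int\bar t\dmu .
  \end{align*}
  A QC achieving this bound may be found with points in any open interval that carries $\mu$.
\end{proposition}
\begin{proof}
  In this proof $z$ denotes the natural parameter, also in the discrete case, and we regard $m$ as a measure. The conditional has density $f_z(x)=e^{zx-\kappa(z)}$ relative to $m$, and we view $f_z$ as a function on all of $\Rone$. Put $f:=\int f_z\dmu$, and let $T_A$ be the span of $e^{ax}$ and $xe^{ax}$ for $a\in A$. Norms are in $L^1(m)$.

  Let $f_A$ be a closest element of $T_A$ to $f$. The difference $f-f_A$ is nonzero, because $\mu$ has an atom outside $A$. By Hahn-Banach there is $t$ with $|t|\leq1$ that annihilates $T_A$ and satisfies $\int t\,(f-f_A)\dm=\|f-f_A\|$. Thus $\bar t$ vanishes on $A$, and $\int\bar t\dmu=\|f-f_A\|$.

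  We claim $f-f_A$ has at least $2N$ real zeros, counted with multiplicity. Suppose it has $j<2N$. List the basis of $T_A$ as $e^{a_1x},xe^{a_1x},e^{a_2x},\ldots$. Some nonzero combination $h$ of the first $j+1$ of these has the same $j$ zeros, and by (T1) it has no others. So $h/(f-f_A)$ has constant sign, which we may take positive. The right derivative of $\|f-f_A-\eps h\|$ at $\eps=0$ is then $-\|h\|<0$, contradicting optimality.

  Choose $2N$ of the zeros, $x_1,\ldots,x_{2N}$, and put $\Pi(x):=\prod_j(x-x_j)$. For any $N$-point set $B$, Hermite interpolation at the $x_j$ from $T_B$ is uniquely solvable by (T1). Let $U^B_z$ be $f_z$ minus its interpolant. It is zero for $z\in B$. For $z\notin B$,
  \begin{align}
    \label{align:sign}
    U_z^B/\Pi>0\quad\mbox{on }\Rone .
  \end{align}
  Indeed, by (T1) the ratio has no zeros. To find its sign, take $x$ beyond all $x_j$ and write $U_z^B(x)$ as a ratio of determinants. Each point of $B$ occupies two columns, so an even number of transpositions moves the column of $z$ into its sorted position. Then (T2) applies.

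  Since $f-f_A=\int U_z^A\dmu$, it has the sign of $\Pi$. Therefore $t=\operatorname{sign}\Pi$ at $m$-almost every point where $\Pi\neq0$, and
  \begin{align*}
    \bar t(z)=\int t\,U_z^A\dm=\|U_z^A\|\geq0 .
  \end{align*}

  The $2N$ interpolation data of $f_z$ are functions of $z$ of the form $z^ie^{zx_j-\kappa(z)}$. By (T1) they are a Chebyshev system. Apply (T3) on a compact interval whose interior contains the atoms of $\mu$. We obtain a positive measure $\nu$ on an $N$-point set $B$ such that $f_\nu:=\int f_z\,\mathrm{d}\nu$ has the same data as $f$. Then
  \begin{align*}
    f-f_\nu=\int U_z^B\dmu,\qquad f_\nu-f_A=\int U_z^A\,\mathrm{d}\nu .
  \end{align*}
  By \eqref{align:sign} these two functions never have opposite signs, so $\|f-f_\nu\|\leq\|f-f_A\|$. The mass of $\nu$ differs from one by at most $\|f-f_\nu\|$. Normalizing $\nu$ thus at most doubles the $L^1$ error, and gives $\TV{p}{q_N}\leq\|f-f_A\|$.
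\end{proof}

\subsection{Bounding a nonnegative function by a square}
\label{subsection:square}

It remains to compare $\bar t$ with $V_A$. Let $S:=\{\zeta\in\mathbb{C}:\re\zeta\in\calZ\}$.

\begin{proposition}
  \label{proposition:square}
  Consider a continuous admissible conditional. Suppose $u$ is holomorphic on $S$ with $|u(\zeta)|\leq e^{\kappa(\re\zeta)}$, is nonnegative on $\calZ$, and vanishes on an $N$-point set $A\subset\calZ$. Then
  \begin{align*}
    u(z)\leq CN^9\,e^{\kappa(z)}V_A(z),\qquad z\in\calZ .
  \end{align*}
\end{proposition}

\begin{proof}[Proof of theorem~\ref{theorem:main} in the continuous case]
  Take $A$ from proposition~\ref{proposition:volume} and $t$ from proposition~\ref{proposition:gauss}. The function $u(\zeta):=\int t(x)e^{\zeta x}m(x)\dx$ equals $e^{\kappa}\bar t$ on $\calZ$ and satisfies the hypotheses of proposition~\ref{proposition:square}. Hence
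  \begin{align*}
    \calE_N\leq\int\bar t\dmu\leq CN^9\int V_A\dmu\leq CN^9(N+1)\tau_N .
  \end{align*}
  The lower bound is proposition~\ref{proposition:lower}.
\end{proof}

We now prepare the proof of proposition~\ref{proposition:square}. Log-concavity enters only through the following fact~\cite[section 5]{lovasz-vempala}. If $X$ has a log-concave density, mean zero and variance one, then its density is at least $c$ on $[-c,c]$, and $\rmP[|X|>h]\leq e^{1-h}$ for $h>0$.

The density $p(\cdot\g s)$ is log-concave, with mean $\kappa'(s)$, variance $\kappa''(s)$ and third central moment $\kappa'''(s)$. Define the local scale
\begin{align*}
  \ell(s):=c_0/\sqrt{\kappa''(s)}.
\end{align*}
For small absolute constants $c_0,c_1\in(0,1)$ and all $s\in\calZ$, we have:
\begin{enumerate}
  \item[(G1)] $|\ell'(s)|\leq1/10$.
  \item[(G2)] If $|h|\leq4\ell(s)$, then $s+h\in\calZ$ and $\kappa(s+h)\leq\kappa(s)+h\kappa'(s)+1$.
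  \item[(G3)] $e^{\kappa(s)-sx}\leq Cm(x)/\ell(s)$ for $x\in J_s:=[\kappa'(s),\ \kappa'(s)+c_1/\ell(s)]$.
\end{enumerate}
These follow, respectively, from the bounds on the third moment, the moment generating function and the density of the standardized variable. By (G1) and (G2), $\int\ds/\ell$ diverges at both ends of $\calZ$.

Write $A=\{z_1,\ldots,z_N\}$, and fix a point $z_0\in\calZ\setminus A$ at which to prove the bound. Set
\begin{align*}
  \Lambda:=\log(2N),\qquad K:=2\pi(N+2)/c_1,\qquad L:=C_1N\Lambda,
\end{align*}
where the large absolute constant $C_1$ is chosen in section~\ref{subsection:contour}. Pick $s_-<z_0<s_+$ in $\calZ$ so that
\begin{align}
  \label{align:ends}
  L\leq\left|\int_{z_0}^{s_\pm}\frac{\mathrm{d}s}{\ell(s)}\right|\leq L+1,\qquad
  \min_{0\leq j\leq N}|s_\pm-z_j|\geq\frac{c\,\ell(s_\pm)}{N}.
\end{align}
This is possible because the first condition allows an interval on which $\ell$ is nearly constant and whose length is comparable to $\ell$. We work on the Jordan domain
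\begin{align*}
  D:=\{s+iy:\ s_-<s<s_+,\ |y|<K\ell(s)\}.
\end{align*}
The next two subsections prove the following statements.

\begin{proposition}
  \label{proposition:root}
  For $u$ as in proposition~\ref{proposition:square}, there is a function $g$, holomorphic near $\overline D$ and vanishing on $A\cap D$, such that $|g(z_0)|^2\geq u(z_0)$ and
  \begin{align*}
    |g(\zeta)|^2\leq CK^2LN\Lambda\,e^{\kappa(\re\zeta)},\qquad\zeta\in\overline D .
  \end{align*}
\end{proposition}

\begin{proposition}
  \label{proposition:contour}
  If $g$ is holomorphic near $\overline D$, vanishes on $A\cap D$, and satisfies $|g(\zeta)|^2\leq e^{\kappa(\re\zeta)}$ on $\overline D$, then
  \begin{align*}
    |g(z_0)|^2\leq CK^2L^2\,e^{\kappa(z_0)}V_A(z_0).
  \end{align*}
\end{proposition}

Together they imply proposition~\ref{proposition:square}, since $K^4L^3N\Lambda\leq CN^8\Lambda^4\leq CN^9$.

\subsection{Splitting the zeros}

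A function that is nonnegative on the real axis has real zeros of even order, and its other zeros come in conjugate pairs. As in the Fej\'er-Riesz factorization, we give one zero of each pair to the square root. A careless choice makes the root exponentially large off the axis. Dividing zeros into two sets with comparable products is a known theme in the theory of entire functions~\cite{yulmukhametov}. Here the extremal argument used for Fekete points gives what we need.

\begin{proposition}
  \label{proposition:split}
  Given nonreal numbers $a_1,\ldots,a_n$, one can replace some of them by their conjugates so that, for all $\zeta\notin\{a_1,\ldots,a_n\}$,
  \begin{align*}
    R(\zeta):=\prod_{j=1}^n\frac{\zeta-\bar a_j}{\zeta-a_j}\qquad\mbox{satisfies}\qquad
    |R(\zeta)|\leq1+\sum_{j=1}^n\frac{2|\im a_j|}{|\zeta-a_j|}.
  \end{align*}
\end{proposition}
\begin{proof}
  Suppose first that the $2n$ numbers $a_j,\bar a_j$ are distinct. Make the choice that maximizes $\prod_{i<j}|a_i-a_j|$. Conjugating $a_j$ alone cannot increase this product, so
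  \begin{align*}
    \prod_{i\neq j}|a_j-\bar a_i|=\prod_{i\neq j}|\bar a_j-a_i|\leq\prod_{i\neq j}|a_j-a_i| .
  \end{align*}
  The residue of $R$ at $a_j$ therefore has modulus at most $|a_j-\bar a_j|$. Since $R(\infty)=1$, partial fractions give the bound. In general, perturb the points and pass to a subsequence along which the same indices are conjugated.
\end{proof}

This bound grows with the number of zeros, which we do not control for $u$. So we first add a term that keeps the function from being too small.

\begin{proof}[Proof of proposition~\ref{proposition:root}]
  For $s\in\calZ$ put $E_s(\zeta):=\exp\{\kappa(s)+\kappa'(s)(\zeta-s)\}$. Convexity gives $|E_s(\zeta)|\leq e^{\kappa(\re\zeta)}$ on $S$. By (G2), $e^{\kappa(\re\zeta)}\leq e\,|E_s(\zeta)|$ when $|\re\zeta-s|\leq4\ell(s)$.

  \emph{A net.} Divide $[s_-,s_+]$ into at most $CL$ intervals, on each of which $\int\ds/\ell\leq1/2$. Above each division point $s$, take the points $s+iy$ for which $y$ is an odd multiple of $\ell(s)/2$ and $|y|\leq2K\ell(s)$. Call all these points $\zeta_j=s_j+iy_j$, $j=1,\ldots,M$, where $M\leq CKL$. By (G1), the discs $|\zeta-\zeta_j|<\ell(s_j)$ cover $\overline D$. The simply connected domain
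  \begin{align*}
    D':=\{s+iy:\ s\in\calZ,\ |y|<4K\ell(s)\}
  \end{align*}
  contains the closed disc of radius $2\ell(\re\zeta)$ about each $\zeta\in\overline D\cup\{\zeta_1,\ldots,\zeta_M\}$.

  \emph{A bounded function vanishing on $A$.} For $n=1,\ldots,N$, let $b_n$ map $D'$ conformally onto the unit disc, with $b_n(z_n)=0$ and $b_n'(z_n)>0$. By symmetry $b_n$ is real on $\calZ$. The point $z_n$ is within $4K\ell(z_n)$ of $\p D'$, so Koebe's one-quarter and growth theorems give
  \begin{align*}
    |\zeta-z_n|\leq16K\ell(z_n)\frac{|b_n(\zeta)|}{(1-|b_n(\zeta)|)^2},\qquad\zeta\in D'.
  \end{align*}
  By (G1) and $|y_j|\geq\ell(s_j)/2$, we have $\ell(z_n)\leq3|\zeta_j-z_n|$. It follows that $|b_n(\zeta_j)|\geq1/(192K)$. Thus $b:=\prod_nb_n$ satisfies $|b|\leq1$ and $|b(\zeta_j)|\geq(192K)^{-N}$.

  \emph{A perturbation with few zeros.} Let $\gamma_1,\ldots,\gamma_M$ be independent and uniform on $[0,1/M]$, and set
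  \begin{align*}
    v:=u+b^2\sum_{j=1}^M\gamma_jE_{s_j}.
  \end{align*}
  Then $|v(\zeta)|\leq2e^{\kappa(\re\zeta)}$ on $D'$, $v\geq u\geq0$ on $\calZ$, and $v=0$ on $A$. Conditioning on all coefficients but $\gamma_j$, we see that the inequality
  \begin{align*}
    |v(\zeta_j)|\geq\frac{|b(\zeta_j)|^2\,|E_{s_j}(\zeta_j)|}{4M^2}
  \end{align*}
  fails with probability at most $1/(2M)$. Fix coefficients for which it holds for every $j$. On the disc of radius $2\ell(s_j)$ about $\zeta_j$ we have $|v/E_{s_j}|\leq2e$. By Jensen's formula, the disc of half that radius contains at most
  \begin{align*}
    \log_2\big(8eM^2(192K)^{2N}\big)\leq CN\Lambda
  \end{align*}
  zeros of $v$. So $v$ has at most $CKLN\Lambda$ zeros in $\overline D$, counted with multiplicity.

  \emph{The square root.} Apply proposition~\ref{proposition:split} to the zeros of $v$ in $\overline D\cap\{\im\zeta>0\}$, listed with multiplicity. Each factor of $R$ removes one zero of a conjugate pair and doubles the other. So $vR$ is holomorphic, and its zeros in $\overline D$ have even order. It therefore has a holomorphic square root $g$ on a simply connected neighborhood of $\overline D$. On the real axis $|R|=1$, so $|g|^2=v$ there. In particular $g$ vanishes on $A\cap D$, and $|g(z_0)|^2\geq u(z_0)$.

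  Let $\zeta=s+iy\in\overline D$, and let $a$ be a zero of $v$. Then
  \begin{align*}
    \frac{|v(\zeta)|}{|\zeta-a|}\leq\frac{2e}{\ell(s)}\,e^{\kappa(s)}.
  \end{align*}
  This is immediate if $|\zeta-a|\geq\ell(s)$. Otherwise, apply the maximum principle to $v/((\cdot-a)E_s)$ on the disc of radius $2\ell(s)$ about $\zeta$. Since $|\im a|\leq K\ell(s)+|\zeta-a|$, each term in the bound of proposition~\ref{proposition:split} contributes at most $CKe^{\kappa(s)}$ to $|g(\zeta)|^2=|v(\zeta)R(\zeta)|$. Summing over the zeros finishes the proof.
\end{proof}

\subsection{A contour integral}
\label{subsection:contour}

The function $g$ is defined only near $\overline D$, whose height is about $N$ local units. This height suffices because a sum of $N+1$ real exponentials has at most $N$ zeros, and so cannot oscillate rapidly.

\begin{proof}[Proof of proposition~\ref{proposition:contour}]
  By the definition of $V_A$ there are real $\alpha_0,\ldots,\alpha_N$, with $\alpha_0=1$, for which
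  \begin{align*}
    r(x):=\sum_{j=0}^N\alpha_je^{z_jx/2}\qquad\mbox{satisfies}\qquad
    \|r\|^2:=\int r^2m\dx=e^{\kappa(z_0)}V_A(z_0).
  \end{align*}
  For $\zeta=s+iy\in S$ define
  \begin{align*}
    F(x,\zeta):=\sum_{j=0}^N\frac{\alpha_j\,e^{(z_j-\zeta)x/2}}{\zeta-z_j},\qquad
    \Phi(\zeta):=F(\kappa'(s),\zeta).
  \end{align*}
  Then $\p_xF=-\frac12r(x)e^{-\zeta x/2}$. The function $\Phi(\zeta)-\sum_j\alpha_j/(\zeta-z_j)$ is smooth on $S$, and away from the $z_j$,
  \begin{align}
    \label{align:dbar}
    \bar\p\Phi(\zeta)=-\tfrac14\kappa''(s)\,r(\kappa'(s))\,e^{-\zeta\kappa'(s)/2}.
  \end{align}

  \emph{The top and bottom of $D$.} We claim that for $|y|\geq K\ell(s)$,
  \begin{align}
    \label{align:top}
    |\Phi(\zeta)|\leq\int_{J_s}|\p_xF(x,\zeta)|\dx\leq C\|r\|\frac{e^{-\kappa(s)/2}}{\ell(s)}.
  \end{align}
  The second inequality is (G3) and Cauchy-Schwarz. Suppose the first fails. Then $|F(x,\zeta)-\Phi(\zeta)|<|\Phi(\zeta)|$ on $J_s$. So $F(\cdot,\zeta)$ does not vanish there, and its argument stays within $\pi/2$ of its initial value. The argument of $e^{\zeta x/2}F(x,\zeta)$ then changes across $J_s$ by at least
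  \begin{align*}
    \frac{|y|\,|J_s|}{2}-\frac\pi2\geq\pi(N+2)-\frac\pi2>\pi(N+1).
  \end{align*}
  The real part of this function thus has at least $N+1$ zeros and is not identically zero. But it is a real combination of the $N+1$ functions $e^{z_jx/2}$, contradicting (T1).

  \emph{The ends of $D$.} On the line $s=s_\pm$, $|\Phi|$ is a constant multiple of $|Q/P|$, where $P(\zeta):=\prod_{j=0}^N(\zeta-z_j)$ and $Q$ is a polynomial of degree at most $N$. By \eqref{align:ends},
  \begin{align*}
    |P(s)|\leq|P(s+iy)|\leq(CNK)^{N+1}|P(s)|,\qquad|y|\leq2K\ell(s).
  \end{align*}
  By Chebyshev's extremal property, a polynomial of degree $N$ is bounded on $[-1,1]$ by $C^N$ times its maximum modulus on $[1,2]$. Apply this to $Q$, as a function of $y/(K\ell(s))$, and use \eqref{align:top}. On the two vertical ends of $D$ we obtain
  \begin{align}
    \label{align:end-bound}
    |\Phi(\zeta)|\leq e^{H}\|r\|\frac{e^{-\kappa(s)/2}}{\ell(s)},\qquad H:=C_2N\Lambda,
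  \end{align}
  where the absolute constant $C_2$ does not depend on $C_1$.

  \emph{Damping the ends.} Let $\omega$ be the harmonic measure of the two ends in $D$. We use the Ahlfors-Beurling estimate~\cite[section IV.6]{garnett-marshall}. In a Jordan domain, suppose that for each $s$ in an interval, a vertical crosscut of length $\vartheta(s)$ separates $z_0$ from a boundary arc. Then the harmonic measure of the arc at $z_0$ is at most $\frac8\pi\exp\{-\pi\int\ds/\vartheta\}$. Here $\vartheta=2K\ell$, so
  \begin{align*}
    \omega(z_0)\leq\frac{16}{\pi}e^{-\pi L/(2K)}\leq\frac1H
  \end{align*}
  once $C_1$ is a large enough absolute constant.

  Let $\tilde\omega$ be a harmonic conjugate of $\omega$, and put $\varphi:=e^{-H(\omega+i\tilde\omega)}$. Then $|\varphi|\leq1$ and $|\varphi(z_0)|\geq1/e$. The boundary of $D$ consists of four analytic arcs, so by reflection $\varphi$ extends continuously to it, except at the corners. On the ends $|\varphi|=e^{-H}$.

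  \emph{Integration.} Among the $z_j$ that lie in $D$, $g$ vanishes at all but $z_0$. Since $\varphi$ is bounded near the corners, the Cauchy-Green formula gives
  \begin{align*}
    g(z_0)\varphi(z_0)=\frac{1}{2\pi i}\oint_{\p D}g\varphi\,\Phi\,\mathrm{d}\zeta-\frac1\pi\iint_Dg\varphi\,\bar\p\Phi\ds\,\mathrm{d}y .
  \end{align*}
  By \eqref{align:top} and \eqref{align:end-bound}, $|g\varphi\Phi|\leq C\|r\|/\ell(s)$ on $\p D$. By (G1) and \eqref{align:ends}, $\oint|\mathrm{d}\zeta|/\ell\leq CKL$. So the first term is at most $CKL\|r\|$ in modulus.

  For the second term use \eqref{align:dbar}, (G3) at $x=\kappa'(s)$, and $\ell\sqrt{\kappa''}=c_0$. Its modulus is at most
  \begin{align*}
    CK\int_{s_-}^{s_+}|r(\kappa'(s))|\sqrt{m(\kappa'(s))\,\kappa''(s)}\,\frac{\mathrm{d}s}{\sqrt{\ell(s)}}
    \leq CK\|r\|\sqrt{2L+2},
  \end{align*}
  by Cauchy-Schwarz and the substitution $x=\kappa'(s)$. Hence $|g(z_0)|\leq CKL\|r\|$.
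\end{proof}

\subsection{The Poisson and negative binomial}

Each discrete family is a folded copy of a continuous one, which lets us reuse proposition~\ref{proposition:square}.

\begin{proof}[Proof of theorem~\ref{theorem:main} in the discrete case]
  Pair the Poisson with the Normal family, for which $e^{\kappa(s)}=e^{s^2/2}$ on $\Rone$. Pair the negative binomial with the reflected gamma family of shape $\beta$. The latter is log-concave since $\beta\geq1$, and after a shift of the parameter it has $e^{\kappa(s)}=s^{-\beta}$ on $(0,\infty)$. For $x=0,1,\ldots$ and $\zeta$ in the strip of the continuous family, define respectively
  \begin{align*}
    v_\zeta(x):=e^{\zeta^2/8}\frac{(\zeta/2)^x}{\sqrt{x!}},\qquad
    v_\zeta(x):=\left(\frac{2}{1+\zeta}\right)^{\beta}\binom{x+\beta-1}{x}^{1/2}\left(\frac{\zeta-1}{\zeta+1}\right)^x .
  \end{align*}
  Summing the series shows that $\|v_\zeta\|^2=e^{\kappa(\re\zeta)}$, and that $\langle v_s,v_{s'}\rangle=e^{\kappa((s+s')/2)}$ for real $s,s'$. So the vectors $\Psi_s:=e^{-\kappa(s)/2}v_s$ have the same inner products as the root densities of the continuous family.

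  Moreover $\Psi_s(x)^2=p(x\g z(s))$, where $z(s)=s^2/4$ for the Poisson and $z(s)=(\frac{s-1}{s+1})^2$ for the negative binomial. Each $z\in\calZ$ has two preimages $s$ and $s^*$, with $s^*=-s$ or $s^*=1/s$ respectively. They satisfy $\Psi_{s^*}(x)=(-1)^x\Psi_s(x)$.

  Take $A$ from proposition~\ref{proposition:volume} and $t$ from proposition~\ref{proposition:gauss}, both for the discrete family. Let $\tilde A$ consist of the $2N$ preimages of $A$. The function $u(\zeta):=\sum_xt(x)v_\zeta(x)^2$ is holomorphic and bounded by $e^{\kappa(\re\zeta)}$. For real $s\neq s^*$ it equals $e^{\kappa(s)}\bar t(z(s))$. It is therefore nonnegative at every real point of the strip, and vanishes on $\tilde A$. Proposition~\ref{proposition:square} gives
  \begin{align*}
    \bar t(z(s))\leq CN^9\|\rho_s\|^2,
  \end{align*}
  where $\rho_s$ is the component of $\Psi_s$ orthogonal to $\operatorname{span}\{\Psi_a:a\in\tilde A\}$.

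  This span is the orthogonal sum of a space on the even coordinates and a space on the odd ones. The former is the span of $\psi_a$, $a\in A$. Hence
  \begin{align*}
    V_A(z(s))=\left\|\frac{\rho_s+\rho_{s^*}}{2}\right\|^2=\frac{\|\rho_s\|^2+\langle\rho_s,\rho_{s^*}\rangle}{2}.
  \end{align*}
  The inner product is the determinant of the continuous kernel with rows $(\tilde A,s)$ and columns $(\tilde A,s^*)$, divided by the Gram determinant of $\tilde A$. By (T2) and the Cauchy-Binet formula, this kernel has positive determinants at increasing arguments. For $s\notin\tilde A$, sorting the rows and columns produces the sign $(-1)^j$, where $j$ counts the points of $\tilde A$ between $s$ and $s^*$. By symmetry $j$ is even, so $\langle\rho_s,\rho_{s^*}\rangle\geq0$.

  It follows that $\bar t\leq CN^9V_A$ on $\calZ$, and so
  \begin{align*}
    \calE_N\leq\int\bar t\dmu\leq CN^9(N+1)\tau_N .
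  \end{align*}
  The lower bound is again proposition~\ref{proposition:lower}.
\end{proof}

\end{document}
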